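# Almost sure ergodicity of least-squares estimators of the diffusion coefficient in reversible media

Claude

*Autonomous unpublished manuscript*

**Abstract.** For free Brownian motion, a least-squares fit of the squared displacement with weight $t^{-2}$ recovers the diffusion coefficient from one trajectory. We prove that it does so, almost surely, whenever the displacements have finite variance and are driven by a stationary ergodic Markov chain that obeys detailed balance or, more generally, a sector condition. The chain is not observed and no mixing rate is assumed. The estimator converges to the ensemble value $D$ whether $D$ is zero, positive or infinite, and an unknown drift may be fitted from the same trajectory. For finite $D$ and zero drift, we show that a nonnegative weight with divergent normalisation works in all these media exactly when it works for Brownian motion, and we give an explicit test. The assumption on the chain cannot be dropped. No estimator of any kind converges almost surely to $D$ for all walks with stationary ergodic steps, even if the steps are bounded and the invariance principle holds.

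## 1. Introduction

A diffusion coefficient is defined by an ensemble average, but a tracking experiment or a long simulation often supplies only one trajectory. An estimator is called *ergodic* if its value along that trajectory converges to the ensemble value. Familiar estimators can lack this property [5]. The statistically efficient procedures for free Brownian motion [6] rely on short-time displacements, and in a heterogeneous or crowded medium these measure a coefficient that differs from the long-time one.

Boyer, Dean, Mejía-Monasterio and Oshanin [1, 2] studied the estimators proportional to
$$\int_0^T (t_0+t)^{-\alpha}\,|B_t|^2\,dt \tag{1.1}$$
for Brownian motion $B_t$ in $d$ dimensions. They computed the distribution of (1.1) and found that only $\alpha=2$ is ergodic, with relative variance asymptotic to $4/(d\ln(T/t_0))$. Fractional Brownian motion was treated in [3]. For a particle in a random potential they did not expect the choice $\alpha=2$ to remain ergodic, and they left open whether any exponent would be [4]. This raises a general question: in which media can the diffusion coefficient be read from one trajectory, by a rule that knows nothing about the medium?

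Related results come from three directions.

- Logarithmic averages such as (1.1) with $\alpha=2$ belong to the theory of the almost sure central limit theorem [7, 8]. Their convergence has been studied for martingales [9], for mixing sequences [10] and for Harris recurrent Markov processes [11].
- In Markov chain Monte Carlo, $2D$ is called the asymptotic variance. Almost sure consistency of batch-means and spectral estimators is known under geometric ergodicity and moments of order above two [12, 13]. A shape-constrained estimator is consistent for reversible chains with a spectral gap [14]. For general reversible chains, Geyer's estimators [15] are known to be asymptotically conservative, which is a one-sided statement. Quantitative methods under decay assumptions are developed in [16].
- Kipnis and Varadhan [17] proved the central limit theorem for reversible processes with finite $D$, without any mixing rate. Their theorem was extended to particle displacements [18] and to processes satisfying a sector condition [19, 20].

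The medium seen from a tagged particle is typically not Harris recurrent and has no spectral gap. To our knowledge, no estimator has been shown to be almost surely consistent at the level of generality of [17].

We show that the estimator with $\alpha=2$ is such an estimator. Suppose the displacements have finite variance and are driven by a stationary ergodic Markov chain satisfying the sector condition. Then the estimator converges almost surely to $D$, even when $D=\infty$ (Theorem 1). For finite $D$ we also determine which other nonnegative weights work (Theorem 2). Finally, we prove that without the sector condition no estimator is almost surely consistent (Theorem 3).

Our proof uses the forward–backward martingale method of Lyons and Zheng [21], which Wu [22] applied to the law of the iterated logarithm under a sector condition. We combine it with an exponential estimate over dyadic time blocks that holds in both time directions. The case $D=\infty$ needs a different idea, because a divergent ensemble average may be carried by rare trajectories. We treat it through a pathwise identity for the phases $e^{i\lambda X_k}$, where $X_k$ is the position at frame $k$.

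Section 2 describes the media and the estimators, and Section 3 states the results. Sections 4 and 5 contain the two main tools. Section 6 treats finite $D$ and Section 7 treats infinite $D$. Section 8 deals with media that violate the sector condition. Examples are given in Section 9 and conclusions in Section 10.

## 2. Physical setting and interpretation of the estimators

Time is measured in frames. Let $\eta_k$ be the complete state of the system at frame $k$, for instance the environment seen from the particle. We assume that $(\eta_k)_{k\ge0}$ is a stationary ergodic Markov chain on a standard Borel space, with transition operator $\mathsf P$ and invariant probability $\pi$.

Let $\xi_k\in\mathbb R^d$ be the displacement between frames $k-1$ and $k$. We assume that, given the past, the pair $(\xi_k,\eta_k)$ is drawn from a fixed kernel depending only on $\eta_{k-1}$, and that $\mathbb E|\xi_1|^2<\infty$. Only the positions
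$$X_n=\xi_1+\dots+\xi_n,\qquad X_0=0,$$
are observed. They need not be Markovian.

Write $\langle\cdot,\cdot\rangle$ for the scalar product of the real space $L^2(\pi)$, and put $\mathcal E(g)=\langle g,(1-\mathsf P)g\rangle$. The *sector condition* requires that, for some $K<\infty$,
$$|\langle h,(1-\mathsf P)g\rangle|\le K\sqrt{\mathcal E(g)\,\mathcal E(h)}\qquad\text{for all }g,h\in L^2(\pi). \tag{2.1}$$
Detailed balance means that $\mathsf P$ is self-adjoint, and then (2.1) holds with $K=1$ by the Cauchy–Schwarz inequality. Condition (2.1) also allows some driven systems, such as those whose probability currents split into loops of bounded length [20]. We call a system satisfying all the assumptions above a *sectorial medium*.

Let $v_0=\mathbb E\xi_1$ be the drift. The ensemble diffusion coefficient is
$$D=\lim_{n\to\infty}\frac{\mathbb E|X_n-nv_0|^2}{2dn}. \tag{2.2}$$
The discrete form of (1.1) with $\alpha=2$ is
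$$D_n=\frac1{2d\ln n}\sum_{k=1}^n\frac{|X_k-kv_0|^2}{k^2}. \tag{2.3}$$
If the drift is unknown, we fit it as well:
$$D_n^*=\frac1{2d\ln n}\,\min_{v\in\mathbb R^d}\sum_{k=1}^n\Big|\frac{X_k}{k}-v\Big|^2. \tag{2.4}$$
Thus $D_n^*$ measures the scatter of the running mean velocities $X_k/k$. It involves no lag, window or other tuning parameter.

## 3. Basic notations and statement of the results

**Theorem 1.** *In every sectorial medium the limit (2.2) exists in $[0,\infty]$, and*
$$D_n\to D\quad\text{and}\quad D_n^*\to D\qquad\text{almost surely.}$$
*Moreover, $D<\infty$ if and only if the laws of $(X_n-nv_0)/\sqrt n$ are tight.*

The last assertion contains a converse to the Kipnis–Varadhan theorem: in such a medium, a central limit theorem with normalisation $\sqrt n$ forces $D<\infty$. Related questions for Harris chains are discussed in [30, 31].

For general weights $\omega_k\ge0$, put
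$$\Omega_n=\sum_{k\le n}k\omega_k,\qquad D_n^\omega=\frac{1}{2d\,\Omega_n}\sum_{k\le n}\omega_k|X_k|^2 .$$
We use the dyadic blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, and their masses
$$p_j=\sum_{k\in I_j}k\omega_k,\qquad \Lambda_j=p_0+\dots+p_j .$$

**Theorem 2.** *Let $\omega_k\ge0$ and $\Omega_n\to\infty$. The following are equivalent.*

1. *$D_n^\omega\to D$ almost surely for Brownian motion recorded at integer times.*
2. *$D_n^\omega\to D$ almost surely in every sectorial medium with $v_0=0$ and $D<\infty$.*
3. *For every $\varepsilon>0$,*
$$\sum_{j:\,p_j>0}\exp(-\varepsilon\Lambda_j/p_j)<\infty. \tag{3.1}$$

A series of the form (3.1) appears in Hill's work on weighted strong laws [23]. For $\omega_k=(t_0+k)^{-\alpha}$, the ratio $\Lambda_j/p_j$ is bounded if $\alpha<2$ and is asymptotic to $j$ if $\alpha=2$. So (3.1) fails in the first case and holds in the second.

For the negative result, let $\mathcal C$ be the class of one-dimensional walks with the following properties:

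- the steps are stationary, ergodic and take values in $\{-1,0,1\}$;
- $\mathbb EX_n^2/(2n)\to D$ for some $D\in(0,\infty)$;
- $X_{\lfloor nt\rfloor}/\sqrt{2Dn}$ converges weakly to standard Brownian motion, for the topology of uniform convergence on compact sets.

**Theorem 3.** *Let $\Phi_n(\xi_1,\dots,\xi_n)$ be any sequence of estimators that converges in probability to $D$ for every walk in $\mathcal C$. Then there is a walk in $\mathcal C$ with $D=1/4$ for which $\limsup_n\Phi_n\ge1/2$ almost surely. In particular, no estimator is almost surely consistent on $\mathcal C$.*

Every stationary sequence fits the Markov description of Section 2, with $\eta_k$ equal to its whole past. Theorem 3 therefore shows that (2.1) cannot be dropped, whatever estimator is used.

**Notation for the proofs.** The quantities (2.2)–(2.4) and $D_n^\omega$ are averages over the coordinates, and $D_n^*$ is unchanged when a drift is subtracted. Except in Sections 6.3 and 8.2, we therefore take $d=1$ and $v_0=0$.

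The symbol $\|\cdot\|$ denotes the $L^2$ norm. We define
$$\mathcal F_k=\sigma(\eta_0,\xi_1,\dots,\xi_k,\eta_k),\qquad \mathcal G_k=\sigma(\eta_k,\xi_{k+1},\eta_{k+1},\dots).$$
These $\sigma$-fields are conditionally independent given $\eta_k$. Given the whole chain, the $\xi_k$ are independent, so the joint process is stationary and ergodic.

A *step variable* $\zeta$ is a square-integrable function of $(\eta_0,\xi_1,\eta_1)$. We write $\zeta_k$ for the same function of $(\eta_{k-1},\xi_k,\eta_k)$, and $S_n\zeta=\zeta_1+\dots+\zeta_n$. We call $\zeta$

- *forward* if $\mathbb E[\zeta|\eta_0]=0$, so that $\mathbb E[\zeta_k|\mathcal F_{k-1}]=0$;
- *backward* if $\mathbb E[\zeta|\eta_1]=0$, so that $\mathbb E[\zeta_k|\mathcal G_k]=0$.

In both cases $\|S_n\zeta\|=\sqrt n\,\|\zeta\|$.

For $g\in L^2(\pi)$ put $\nabla g=g(\eta_1)-g(\eta_0)$, so that $\|\nabla g\|^2=2\mathcal E(g)$. Finally, let
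$$b(\eta_0)=\mathbb E[\xi_1|\eta_0],\qquad \|f\|_{-1}=\sup\{\langle f,g\rangle:\mathcal E(g)\le1\}.$$

We use two consequences of Birkhoff's theorem throughout. Averages of an integrable stationary sequence over $I_j$ converge almost surely to its mean. Also, $g(\eta_k)=o(\sqrt k)$ almost surely for $g\in L^2(\pi)$.

## 4. Forward and backward decompositions

Parts (a) and (b) below are discrete-time forms of arguments from [17, 21, 22].

**Lemma 4.** *In each statement, $m$ is forward, $\hat m$ is backward and $w\in L^2(\pi)$.*

*(a) If $f\in L^2(\pi)$ and $\|f\|_{-1}<\infty$, then $f(\eta_0)=m+\hat m+\nabla w$ with $\|m\|,\|\hat m\|,\|w\|\le\|f\|_{-1}$.*

*(b) If $\|b\|_{-1}<\infty$, then for every $\varepsilon>0$ we can write*
$$\xi_1=m^\varepsilon+m+\hat m+\nabla w,$$
*where $m^\varepsilon$ is forward and bounded, and $\|m\|,\|\hat m\|\le\varepsilon$.*

*(c) Let $\|b\|_{-1}=\infty$ and $s=K+2$. There are a centred function $G\in L^2(\pi)$ and step variables $m,\hat m$ with*
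$$\nabla G=m+\hat m,\qquad\|m\|,\|\hat m\|\le s,$$
*such that the centred variable $\Gamma=G(\eta_0)+m=G(\eta_1)-\hat m$ has $c=\mathbb E[\xi_1\Gamma]$ as large as we please.*

*Proof.* Let $\mathcal H$ be the closure in $L^2$ of the gradients $\nabla g$.

(a) By the Riesz theorem there is $\gamma\in\mathcal H$ with $\|\gamma\|\le\|f\|_{-1}$ and $\langle f,g\rangle=\mathbb E[\gamma\nabla g]$ for all $g$. Define $w_i(\eta_i)=\mathbb E[\gamma|\eta_i]$ for $i=0,1$. Then $f=w_1-w_0$, so that
$$f(\eta_0)=\big(\gamma-w_0(\eta_0)\big)+\big(w_1(\eta_1)-\gamma\big)-\nabla w_1 .$$
The first two terms and $w_1$ each have norm at most $\|\gamma\|$.

(b) By (2.1), the form $a(\nabla g,\nabla h)=\langle h,(1-\mathsf P)g\rangle$ extends to a bounded coercive form on $\mathcal H$. The Lax–Milgram theorem gives $\gamma\in\mathcal H$ with $a(\gamma,\nabla h)=\langle b,h\rangle$ for all $h$. Choose $\nabla g$ so close to $\gamma$ that $r=b-(1-\mathsf P)g$ satisfies $\|r\|_{-1}\le\varepsilon/2$. Then
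$$\xi_1=\big[\xi_1-b(\eta_0)+g(\eta_1)-\mathsf Pg(\eta_0)\big]-\nabla g+r(\eta_0).$$
The bracket is forward. By truncating it and subtracting the conditional mean given $\eta_0$, we approximate it within $\varepsilon/2$ by a bounded forward variable. It remains to apply (a) to $r$.

(c) Take $g$ with $\mathcal E(g)\le1$ and $\langle b,g\rangle$ large. By (2.1), $\|(1-\mathsf P)g\|_{-1}\le K$. Part (a) gives
$$(1-\mathsf P)g(\eta_0)=m'+\hat m'+\nabla w,\qquad \|m'\|,\|\hat m'\|,\|w\|\le K .$$
Let $G$ be $g+w$ minus its mean, and put
$$m=g(\eta_1)-\mathsf Pg(\eta_0)-m',\qquad\hat m=-\hat m'.$$
Then $\nabla G=m+\hat m$ and $\|m\|\le\sqrt2+K$. Since $b$ is centred,
$$c=\langle b,g\rangle+\langle b,w\rangle+\mathbb E[\xi_1m]\ge\langle b,g\rangle-2s\|\xi_1\|. \qquad\blacksquare$$

## 5. Exponential moments over dyadic blocks

The next estimate assumes only a second moment and holds in both time directions. Its first step is an inequality of Bercu and Touati [24], and the Gaussian averaging is a standard device [25].

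**Lemma 5.** *Let $m$ be forward or backward, with $\|m\|\le s$ and $s>0$. There are events $A_j$, depending only on $m$ and $s$, that almost surely occur for all large $j$ and have the following property.*

*Let $Z_j$ be a finite convex combination, with deterministic coefficients, of variables*
$$2^{-j}\Big|\sum_{k\in I_j}e_km_k\Big|^2 .$$
*Here $e_k$ is complex, $|e_k|\le1$, and $e_k$ is $\mathcal F_{k-1}$-measurable in the forward case and $\mathcal G_k$-measurable in the backward case. Then, for $q>0$, numbers $q_0,\dots,q_J\in[0,q]$ and $x>0$,*
$$\mathbb P\Big(\sum_{j\le J}q_jZ_j\mathbf 1_{A_j}>16s^2\Big(2\sum_{j\le J}q_j+qx\Big)\Big)\le e^{-x}. \tag{5.1}$$
*If $|m|\le s$, every $A_j$ has probability one.*

*Proof.* Consider the forward case. For all real $y$,
$$e^{y-y^2/2}\le1+y+y^2/2 .$$
For $y\le0$ this follows from $e^y\le1+y+y^2/2$, and for $y\ge0$ from $\ln(1+y)\ge y-y^2/2$. Put $V_k=m_k^2+\mathbb E[m_k^2|\mathcal F_{k-1}]$. For bounded real $\mathcal F_{k-1}$-measurable $t$ we obtain
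$$\mathbb E\big[\exp(tm_k-t^2V_k/2)\,\big|\,\mathcal F_{k-1}\big]\le1. \tag{5.2}$$

Let $A_j=\{\sum_{k\in I_j}V_k\le3s^22^j\}$. The sequence $V_k$ is stationary with mean at most $2s^2$, so $A_j$ occurs for all large $j$. If $|m|\le s$, it always occurs.

Write $\mathbb E_j$ for the conditional expectation given $\mathcal F_{2^j-1}$. For real $e_k$ and $F=2^{-j/2}\sum_{k\in I_j}e_km_k$, iterating (5.2) gives
$$\mathbb E_j\big[e^{tF}\mathbf 1_{A_j}\big]\le e^{3s^2t^2/2}\qquad(t\in\mathbb R).$$
Averaging over a centred Gaussian $t$ of variance $1/(4s^2)$ yields $\mathbb E_j[e^{F^2/8s^2}\mathbf 1_{A_j}]\le2$.

For complex $e_k$, we separate real and imaginary parts. By convexity of the exponential,
$$\mathbb E_j\exp\big(Z_j\mathbf 1_{A_j}/16s^2\big)\le3\le e^2 .$$
Jensen's inequality with exponent $q_j/q\le1$, followed by successive conditioning, gives
$$\mathbb E\exp\Big(\frac{1}{16s^2q}\sum_{j\le J}q_jZ_j\mathbf 1_{A_j}\Big)\le\exp\Big(\frac2q\sum_{j\le J}q_j\Big).$$
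Markov's inequality proves (5.1).

In the backward case, replace $\mathcal F_{k-1}$ by $\mathcal G_k$ and let $\mathbb E_j$ condition on $\mathcal G_{2^{j+1}-1}$. The same argument applies with steps and blocks taken in the opposite order. $\blacksquare$

**Lemma 6.** *Let $m$ and $s$ be as in Lemma 5, and let $C=768$. There is an almost surely finite random variable $\rho$, equal to zero if $|m|\le s$, with the following property. If $\omega_k\ge0$ is finitely supported, $\sum_kk\omega_k\le W$, and every block mass is at most $p$, where $W,p>0$, then*
$$\mathbb P\Big(\sum_k\omega_k(S_km)^2>Cs^2W+p\rho\Big)\le e^{-W/p}. \tag{5.3}$$

*Proof.* For $k\in I_j$ let $F_{j,k}=2^{-j/2}\sum_{l=2^j}^km_l$, and let $F_j=F_{j,2^{j+1}-1}$. Since $\sum_{r\ge0}2^{-r/2}<4$, the Cauchy–Schwarz inequality gives
$$\frac{(S_km)^2}{k}\le4\Big(F_{j,k}^2+\sum_{i<j}2^{(i-j)/2}F_i^2\Big).$$
Multiplying by $k\omega_k$ and summing, we find
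$$\sum_k\omega_k(S_km)^2\le4\sum_iq_iZ_i,\qquad q_i=\sum_{j\ge i}2^{(i-j)/2}p_j,$$
where $Z_i$ is a convex combination of the $F_{i,k}^2$.

We have $q_i\le4p$ and $\sum_iq_i\le4W$. Apply (5.1) with $q=4p$ and $x=W/p$, and take
$$\rho=16\sum_i\mathbf 1_{A_i^c}\max_{k\in I_i}F_{i,k}^2 .$$
This sum has almost surely finitely many nonzero terms. $\blacksquare$

## 6. The estimators for finite $D$

In Sections 6.1 and 6.2 the weights satisfy $\Omega_n\to\infty$ and (3.1). For a sequence $Y=(Y_k)$ we define the seminorm
$$\mathcal N_n(Y)=\Big(\Omega_n^{-1}\sum_{k\le n}\omega_kY_k^2\Big)^{1/2}.$$

### 6.1. Martingales and gradients

**Lemma 7.** *The following statements hold almost surely.*

*(a) $\mathcal N_n(S\nabla w)\to0$ for $w\in L^2(\pi)$.*

*(b) $\limsup_n\mathcal N_n(Sm)\le\sqrt C\,\|m\|$ if $m$ is forward or backward.*

*(c) $\mathcal N_n(Sm)\to\|m\|$ if $m$ is forward and bounded.*

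*Proof.* Part (a) follows from $(S_k\nabla w)^2=o(k)$ and $\Omega_n\to\infty$.

For the other parts we first choose a subsequence. Condition (3.1) implies $p_j/\Lambda_j\to0$. Fix $\delta>0$ and an index $J_0$ with $\Lambda_{J_0}>0$. Let $J_{l+1}$ be the first $J$ with $\Lambda_J\ge(1+\delta)\Lambda_{J_l}$. Put
$$n_l=2^{J_l+1}-1,\qquad W_l=\Lambda_{J_l}=\Omega_{n_l},\qquad p_l^*=\max_{j\le J_l}p_j .$$
Then $W_{l+1}/W_l\to1+\delta$. We claim that
$$\sum_l\exp(-\varepsilon W_l/p_l^*)<\infty\qquad\text{for every }\varepsilon>0. \tag{6.1}$$
Group the indices $l$ according to the block $j$ that attains $p_l^*$. Within one group, the successive values of $W_l$ are at least $(1+\delta)^r\Lambda_j$, for $r=0,1,\dots$. Since $\Lambda_j/p_j\ge1$, the group contributes at most $e^{-\varepsilon\Lambda_j/p_j}\sum_{r\ge0}e^{-\varepsilon\delta r}$. So (6.1) follows from (3.1). In particular $p_l^*/W_l\to0$.

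(b) Apply Lemma 6 to the weights restricted to $k\le n_l$. By (6.1) and the Borel–Cantelli lemma, the bound holds along $n_l$. Both $\Omega_n$ and $\sum_{k\le n}\omega_k(S_km)^2$ increase with $n$. Hence passing to all $n$ costs at most a factor $1+\delta$ in $\mathcal N_n^2$. Let $\delta\to0$.

(c) We may assume $|m|\le1$. Write $M_k=S_km$, $n=n_l$, $W=W_l$, $p=p_l^*$ and $\tau_i=\sum_{k=i}^n\omega_k$. Expanding the squares gives
$$\sum_{k\le n}\omega_kM_k^2=\sum_{k\le n}\omega_k\sum_{i\le k}m_i^2+2T,\qquad T=\sum_{i\le n}\tau_iM_{i-1}m_i . \tag{6.2}$$
By Birkhoff's theorem, the first term on the right is $W(\|m\|^2+o(1))$.

Summing over blocks gives $\tau_i\le4p/i$, and also $\sum_i\tau_i=W$. The weights $\omega_k'=\tau_{k+1}^2$ therefore satisfy $\sum_kk\omega_k'\le4pW$, and their block masses are at most $16p^2$. Lemma 6 shows that $Q=\sum_i\tau_i^2M_{i-1}^2$ obeys
$$\mathbb P(Q>4CpW)\le e^{-W/4p}.$$
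Since $V_k\le2$, inequality (5.2) gives $\mathbb E\exp(tT-t^2Q)\le1$. Choosing $t=\pm\varepsilon/(8Cp)$, we obtain
$$\mathbb P(|T|>\varepsilon W)\le e^{-W/4p}+2e^{-\varepsilon^2W/(16Cp)} .$$
By (6.1), $T=o(W)$ almost surely along $n_l$. Interpolate as in (b) and let $\delta\to0$. $\blacksquare$

### 6.2. Convergence when $\|b\|_{-1}<\infty$

Apply Lemma 7 to the decomposition in Lemma 4(b). Almost surely,
$$\limsup_n\big|\mathcal N_n(X)-\|m^\varepsilon\|\big|\le2\sqrt C\,\varepsilon .$$
The same decomposition gives
$$\limsup_n\big|n^{-1/2}\|X_n\|-\|m^\varepsilon\|\big|\le2\varepsilon .$$
Letting $\varepsilon\to0$, we see that $\mathcal N_n(X)$ and $n^{-1/2}\|X_n\|$ converge to the same finite constant. Thus $D$ exists, is finite, and $D_n^\omega\to D$ almost surely.

The weights $\omega_k=k^{-2}$ have $\ln2\le p_j\le1$ and $\Omega_n\sim\ln n$. They satisfy (3.1), so $D_n\to D$. Tightness of $X_n/\sqrt n$ follows from Chebyshev's inequality.

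For the estimator with fitted drift, let $U_n=\sum_{k\le n}(X_k/k)^2$. The minimum in (2.4) equals
$$U_n-\frac1n\Big(\sum_{k\le n}\frac{X_k}{k}\Big)^2 .$$
Splitting the last sum at $\delta n$ and using the Cauchy–Schwarz inequality, we get
$$\frac1{\sqrt n}\Big|\sum_{k\le n}\frac{X_k}k\Big|\le\sqrt{\delta U_n}+\sqrt{U_n-U_{\lfloor\delta n\rfloor}} .$$
Since $U_n/\ln n$ has a finite limit, $U_n-U_{\lfloor\delta n\rfloor}=o(\ln n)$. As $\delta$ is arbitrary, $D_n^*-D_n\to0$.

### 6.3. Necessity of condition (3.1)

Let $X$ be $d$-dimensional Brownian motion with $2D=1$, and suppose that $D_n^\omega\to D$ almost surely. Comparing the ends of consecutive blocks gives
$$\sum_{k\in I_j}\omega_k|X_k|^2=d\,p_j+o(\Lambda_j). \tag{6.3}$$

Fix $\delta>0$. For $j\ge1$ with $p_j>0$, let $y_j=\delta\Lambda_j/p_j$ and
$$E_j=\{|X_k|^2\ge d\,2^{j+1}(1+y_j)\text{ for all }k\in I_j\}.$$
On $E_j$, the left side of (6.3) is at least $d\,p_j+d\,\delta\Lambda_j$. So only finitely many $E_j$ occur.

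The event $E_j$ occurs if the first coordinate behaves as follows.

- Between times $2^{j-1}$ and $2^j$, it moves away from zero by at least $2^{(j+1)/2}\big(1+\sqrt{d(1+y_j)}\big)$.
- During $I_j$, it stays within $2^{(j+1)/2}$ of its value at time $2^j$.

The Gaussian tail beyond $x\ge0$ is at least a constant times $e^{-x^2}$. The second requirement has probability at least $1/2$ by Kolmogorov's inequality. Consequently
$$\mathbb P(E_j\,|\,\mathcal F_{2^{j-1}})\ge c_d\,e^{-8dy_j},\qquad c_d>0 .$$

Since $E_j\in\mathcal F_{2^{j+1}}$, we can apply Lévy's conditional Borel–Cantelli lemma separately to even and odd $j$. It gives $\sum_je^{-8dy_j}<\infty$. As $\delta$ is arbitrary, this is (3.1).

## 7. The estimators for infinite $D$

Assume now that $\|b\|_{-1}=\infty$, and take $G,m,\hat m,\Gamma$ and $c>0$ from Lemma 4(c). The constant $s$ is fixed, while $c$ may be arbitrarily large.

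We have $m_k=\Gamma_k-G(\eta_{k-1})$ and $\hat m_k=G(\eta_k)-\Gamma_k$. Hence any complex numbers $e_k$ satisfy
$$(e_k-e_{k-1})\Gamma_k=e_kG(\eta_k)-e_{k-1}G(\eta_{k-1})-e_{k-1}m_k-e_k\hat m_k . \tag{7.1}$$

### 7.1. The ensemble average

Take $e_k=X_k$ in (7.1), sum over $k\le n$ and average. We have $\mathbb E[X_{k-1}m_k]=0$. Also $\mathbb E[X_k\hat m_k]=\mathbb E[X_n\hat m_k]$, because $X_n-X_k$ is $\mathcal G_k$-measurable. Therefore
$$nc=\mathbb E\big[X_n\big(G(\eta_n)-S_n\hat m\big)\big]\le\|X_n\|\big(\|G\|+s\sqrt n\big).$$
It follows that $\liminf_n\|X_n\|/\sqrt n\ge c/s$. Since $c$ is arbitrary, $D=\infty$.

### 7.2. Phases along a single trajectory

Fix $a>0$. On the block $I_j$ put $N=2^j$ and $\lambda=a/\sqrt N$. For $v\in[-1,1]$ define
$$e_k=e^{i\lambda(X_k-kv)},\qquad\varphi_j(v)=\frac1N\sum_{k\in I_j}e_k .$$
If the trajectory stays close to the line $kv$ during $I_j$, then $\varphi_j(v)$ is close to one. We show that, on average over $j$, it is instead close to zero.

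Let
$$F_j(v)=\frac1{\sqrt N}\sum_{k\in I_j}e_{k-1}m_k,\qquad \hat F_j(v)=\frac1{\sqrt N}\sum_{k\in I_j}\frac{e_k}{e_{2N-1}}\,\hat m_k .$$
The ratio $e_k/e_{2N-1}$ depends only on displacements after time $k$, so it is $\mathcal G_k$-measurable. Lemma 5 therefore applies to both sums.

**Lemma 8.** *There are random numbers $\varepsilon_j$, tending to zero almost surely, such that for all $v\in[-1,1]$,*
$$ac\,|\varphi_j(v)|\le|F_j(v)|+|\hat F_j(v)|+\varepsilon_j . \tag{7.2}$$

*Proof.* Sum (7.1) over $I_j$ and divide by $\sqrt N$. The terms containing $G$ telescope, and their contribution tends to zero because $G(\eta_k)=o(\sqrt k)$. The two remaining terms on the right have moduli $|F_j(v)|$ and $|\hat F_j(v)|$. It suffices to prove that, almost surely and uniformly in $v$,
$$\frac1{\sqrt N}\sum_{k\in I_j}(e_k-e_{k-1})\Gamma_k=iac\,\varphi_j(v)+o(1). \tag{7.3}$$

We have $|1-e^{-ix}-ix|\le|x|\min(2,|x|)$. Replacing $e_k-e_{k-1}$ by $i\lambda(\xi_k-v)e_k$ therefore changes the left side of (7.3) by at most
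$$\frac aN\sum_{k\in I_j}|\Gamma_k|\,(|\xi_k|+1)\min\big(2,\lambda(|\xi_k|+1)\big).$$
This tends to zero. Indeed, $|\Gamma|(|\xi_1|+1)$ is integrable, so we may bound $\lambda$ by a fixed $\lambda_0$, apply Birkhoff's theorem, and then let $\lambda_0\to0$.

It remains to show that
$$\sup_{|v|\le1}\Big|\frac1N\sum_{k\in I_j}e_kz_k\Big|\to0 \tag{7.4}$$
for $z_k=\xi_k\Gamma_k-c$ and for $z_k=\Gamma_k$. Both sequences are stationary, integrable and centred.

By the mean ergodic theorem, for every $\delta>0$ we can write $z_k=y_k-y_{k+1}+r_k$, where $y_k$ and $r_k$ are stationary functions of the process, $y_k$ is bounded and $\mathbb E|r_k|\le\delta$. Summation by parts bounds the supremum in (7.4) by
$$\|y_1\|_\infty\Big(\frac2N+\frac\lambda N\sum_{k\in I_j}(|\xi_k|+1)\Big)+\frac1N\sum_{k\in I_j}|r_k| .$$
The upper limit of this expression is at most $\delta$. This proves (7.4), and hence (7.3). $\blacksquare$

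### 7.3. Divergence of the estimators

Let $\mathcal V_J=2^{-J}\mathbb Z\cap[-1,1]$, a set of $2^{J+1}+1$ velocities. For each fixed $v$, inequality (5.1) with $q_j=q=1$ and $x=2(J+1)$ gives
$$\mathbb P\Big(\sum_{j\le J}|F_j(v)|^2\mathbf 1_{A_j}>64s^2(J+1)\Big)\le e^{-2(J+1)} .$$
These probabilities are summable over $v\in\mathcal V_J$ and over $J$. The finitely many blocks on which $A_j$ fails contribute an amount bounded uniformly in $v$. The same statements hold for $\hat F_j$.

The Borel–Cantelli lemma, the Cauchy–Schwarz inequality and (7.2) now give, almost surely,
$$\limsup_{J\to\infty}\ \max_{v\in\mathcal V_J}\frac1{J+1}\sum_{j\le J}|\varphi_j(v)|\le\frac{16s}{ac}. \tag{7.5}$$
The left side does not depend on $c$, so it is zero.

On the other hand, $1-\cos x\le x^2/2$ and $k<2N$ on $I_j$. Therefore
$$1-|\varphi_j(v)|\le2a^2\sum_{k\in I_j}\Big(\frac{X_k}k-v\Big)^2 .$$
Combining this with (7.5), we find
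$$\liminf_{J\to\infty}\ \min_{v\in\mathcal V_J}\frac1{J+1}\sum_{k<2^{J+1}}\Big(\frac{X_k}k-v\Big)^2\ge\frac1{2a^2}. \tag{7.6}$$

The minimiser over all real $v$ is the mean of the numbers $X_k/k$, which tends to zero. For large $J$, moving it to the nearest point of $\mathcal V_J$ increases the sum by at most $2^{J+1}4^{-J}$. So (7.6) also holds with the minimum taken over $\mathbb R$.

The minimum in (2.4) is nondecreasing in $n$. Letting $a\to0$ along a sequence, we conclude that $D_n^*\to\infty$ almost surely. Since $D_n\ge D_n^*$, also $D_n\to\infty$.

### 7.4. Failure of tightness

By orthogonality of martingale increments, $\mathbb E|F_j(0)|\le s$ and $\mathbb E|\hat F_j(0)|\le s$. Since $|\varphi_j|\le1$, we may replace $\varepsilon_j$ in (7.2) by $\min(\varepsilon_j,ac)$. Bounded convergence gives
$$\limsup_j\mathbb E|\varphi_j(0)|\le\frac{2s}{ac}.$$
As $c$ is arbitrary, $\mathbb E|\varphi_j(0)|\to0$ for every $a>0$.

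If the laws of $X_k/\sqrt k$ were tight, a sufficiently small $a$ would give $\operatorname{Re}\mathbb E\varphi_j(0)\ge1/2$ for all $j$. So they are not tight.

Sections 6.2 and 7 prove Theorem 1. They also show that $D<\infty$ exactly when $\|b\|_{-1}<\infty$. Hence Section 6.2 proves the implication $3\Rightarrow2$ of Theorem 2. Section 6.3 proves $1\Rightarrow3$. Finally, $2\Rightarrow1$ holds because Brownian motion is a sectorial medium with a one-point state space. $\blacksquare$

## 8. Media without the sector condition

### 8.1. Proof of Theorem 3

We add rare episodes of faster diffusion, each long enough to mislead the given estimator. Each episode is then undone, so that it does not affect $D$. Constructions tailored to an estimator are familiar from prediction theory [26]. Müller [27] proved a related non-robustness result for long-run variances, using processes that change with the sample size.

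**Construction.** Let $U$ be a uniform 2-adic integer, that is, a sequence of independent fair binary digits. For a power of two $L$, an *$L$-cell* is an interval of $L$ integers beginning at some $k\equiv-U\pmod L$. For a power of two $q\ge2$, let
$$T_q=\{k:k+U\equiv q/2\pmod q\}.$$
These progressions are disjoint for different $q$. All signs and marks below are independent.

Let $\xi^0$ consist of fair signs on $T_2$ and zeros elsewhere. Its diffusion coefficient is $1/4$.

Stage $j\ge1$ uses powers of two $q_j$ and $N_j\ge q_j^2$, with $q_1=4$. It defines two sequences supported on $T_{q_j}$.

- The *free* sequence $\tilde\xi^j$ uses one fair sign for all points of $T_{q_j}$ in each $q_j^2$-cell. Its sum over such a cell is $\pm q_j$, so its diffusion coefficient is $1/2$.
- For the *confined* sequence $\xi^j$, mark each $4N_j$-cell as active with probability $1/j$. On inactive cells put $\xi^j=0$. For $k$ in the first half of an active cell put $\xi^j_k=\tilde\xi^j_k$ and $\xi^j_{k+2N_j}=-\tilde\xi^j_k$.

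The confined sequence sums to zero on every $4N_j$-cell. Its partial sums therefore satisfy $|X_n^j|\le2N_j$.

The parameters are chosen inductively. Given $q_j$ and the earlier stages, consider
$$\zeta^j=\xi^0+\dots+\xi^{j-1}+\tilde\xi^j .$$
It consists of independent, identically distributed $q_j^2$-cells with a uniform phase. So it belongs to $\mathcal C$, with $D=3/4$. Choose $N_j$ so large that
$$\mathbb P\big(\Phi_{N_j}(\zeta^j)<1/2\big)\le2^{-j}, \tag{8.1}$$
and put $q_{j+1}=4^{j+2}N_j^2$. The final walk has steps $\xi=\sum_{j\ge0}\xi^j$.

**The final walk belongs to $\mathcal C$.** The supports are disjoint, so the steps lie in $\{-1,0,1\}$. Any finite family of stages, together with its phase, consists of independent, identically distributed cells and is stationary and ergodic. These families generate the joint process, which is therefore stationary and ergodic as well.

Let $q_j\le n<q_{j+1}$ with $j\ge2$. We bound the $L^2$ norm of $\max_{k\le n}|X_k-X_k^0|$ in three parts.

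- The stages $1\le i<j$ contribute at most $4N_{j-1}\le2^{1-j}\sqrt n$.
- A stage $i>j$ acts at most once in $[1,n]$, with probability at most $n/q_i$. These stages contribute at most $\sqrt n\sum_{i>j}q_i^{-1/2}$.
- For stage $j$, each $X_k^j$ is a sum of at most four interval sums, each lying in one half of a $4N_j$-cell. Given $U$, let $\nu$ be the number of points of $T_{q_j}\cap[1,n]$ in such a half-cell. Each sign is shared by at most $q_j$ points. By Doob's inequality, the largest squared interval sum there has mean at most $16q_j\nu/j$. Summing over the half-cells and averaging over $U$ gives $\mathbb E\max_{k\le n}|X_k^j|^2\le256\,n/j$.

The total is $o(\sqrt n)$. Hence $X$ belongs to $\mathcal C$, with $D=1/4$.

**The estimator fails.** Let $E_j$ be the event that time $1$ lies in the first quarter of an active $4N_j$-cell. These events involve distinct digits of $U+1$ and independent marks. They are independent and $\mathbb P(E_j)=1/(4j)$, so infinitely many of them occur.

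On $E_j$ we have $\xi^j=\tilde\xi^j$ throughout $[1,N_j]$. The probability that a later stage acts in this interval is at most
$$N_j\sum_{i>j}q_i^{-1}\le4^{-j}.$$
By (8.1) and the Borel–Cantelli lemma, almost surely
$$\Phi_{N_j}(\xi)=\Phi_{N_j}(\zeta^j)\ge1/2$$
for infinitely many $j$. $\blacksquare$

### 8.2. Convergence in the mean

The obstruction in Theorem 3 concerns almost sure convergence only. The following complement also covers anomalous scaling. Its first step is the classical argument of Mautner [28].

**Proposition 9.** *Let $M(n)=\mathbb E|X_n|^2\in(0,\infty)$. Suppose that, as the real parameter $\lambda\to\infty$, the finite-dimensional laws of $X_{\lfloor\lambda t\rfloor}/\sqrt{M(\lfloor\lambda\rfloor)}$ converge to those of a process $Y$. Suppose that $Y$ is self-similar with index $H>0$, that its unit increments are stationary and ergodic, and that $\mathbb E|Y_1|^2=1$. Then*
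$$\frac1{\ln n}\sum_{k\le n}\frac{|X_k|^2}{k\,M(k)}\to1\quad\text{in }L^1 .$$
*In particular, $D_n\to D$ in $L^1$ for every walk in $\mathcal C$.*

*Proof.* The sequence $z_i=4^{-iH}|Y_{2^i}|^2$ is stationary, so its averages converge in $L^1$ to a variable $z$ of mean one. Shifting the increments by one step changes $Y_{2^i}$ by at most $2$ in $L^2$. It therefore changes $z_i$ by at most $4\cdot2^{-iH}$ in $L^1$. So $z$ is shift invariant, and ergodicity gives $z=1$.

Let $Z(t)=|X_{\lfloor t\rfloor}|^2/M(\lfloor t\rfloor)$. These variables have mean one and converge in law to $|Y_1|^2$, so they are uniformly integrable. Convergence of types gives $M(\lfloor2^it\rfloor)/M(\lfloor t\rfloor)\to4^{iH}$. For fixed $r$ it follows that
$$\lim_{t\to\infty}\mathbb E\Big|\frac1r\sum_{i<r}Z(2^it)-1\Big|=\mathbb E\Big|\frac1r\sum_{i<r}z_i-1\Big| .$$
The right side tends to zero as $r\to\infty$.

The sum in the statement differs from $\int_1^nr^{-1}\sum_{i<r}Z(2^it)\,dt/t$ by $O(r)$ in $L^1$. Divide by $\ln n$, let $n\to\infty$, and then let $r\to\infty$. $\blacksquare$

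## 9. Examples

**A particle at equilibrium.** Suppose that $(\eta_0,\xi_1,\eta_1)$ and $(\eta_1,-\xi_1,\eta_0)$ have the same law, as in [18]. Then the chain is reversible and $v_0=0$. For each coordinate,
$$\langle b,g\rangle=-\tfrac12\,\mathbb E[\xi_1\nabla g].$$
So $\|b\|_{-1}<\infty$, the coefficient $D$ is finite, and both Theorem 1 and Theorem 2 apply.

**Random potentials.** Consider a nearest-neighbour walk on $\mathbb Z^d$ with jump probabilities proportional to positive symmetric conductances $\kappa(x,y)$. Assume that the conductances are stationary and ergodic, with finite mean. The environment seen from the walker is reversible and ergodic, and its invariant law is equivalent to the law of the disorder [18, 29]. Hence $D_n\to D$ for almost every trajectory in almost every sample of the disorder.

In one dimension, $2D=(\mathbb E\kappa\;\mathbb E\kappa^{-1})^{-1}$ [29]. Take $\kappa(x,x+1)=e^{-\beta(V_x+V_{x+1})/2}$, where $V$ is any centred stationary ergodic Gaussian potential. Then
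$$D_n\to\tfrac12\exp\big(-\tfrac14\beta^2\operatorname{Var}(V_0+V_1)\big)\qquad\text{almost surely.}$$
For such potentials this answers the question raised in [4]: the exponent $\alpha=2$ is ergodic at every disorder strength.

**A Lévy walk.** Let the state consist of a fair sign and an independent rate $r\in(0,1]$, with joint law $\pi$. At each frame the particle moves by its sign. With probability $r$, the state is then redrawn from the law proportional to $r\,d\pi$. This chain is reversible and ergodic, and $2D=\int(2/r-1)\,d\pi$. Theorem 1 recovers this value from one trajectory, whether it is finite or infinite.

**Monte Carlo.** Take $\xi_k=f(\eta_k)$ for a stationary ergodic reversible chain and a real $f\in L^2(\pi)$. Then $2D_n^*$ converges almost surely to the asymptotic variance of the sample mean of $f$. Neither the mean nor the relaxation time has to be known.

**Measurement errors and continuous time.** Position errors $\epsilon_k$ with bounded second moments satisfy $\sum_k|\epsilon_k|^2/k^2<\infty$ almost surely. By the triangle inequality, they do not change the limits in Theorem 1.

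The same argument applies to a continuous-time process with stationary increments, zero drift and $\mathbb E\sup_{t\le1}|X_t|^2<\infty$, whose integer-time record is a sectorial medium. For fixed $t_0>0$ it gives
$$\frac1{2d\ln T}\int_0^T\frac{|X_t|^2}{(t_0+t)^2}\,dt\to D\qquad\text{almost surely,}$$
which is the estimator (1.1) with $\alpha=2$.

## 10. Conclusions

The weight $t^{-2}$ was singled out in [1, 2] by an exact calculation for Brownian motion. We have shown that it is almost surely ergodic for all finite-variance displacements driven by a stationary ergodic Markov chain that satisfies the sector condition. One fixed formula then returns zero, a positive number or infinity, according to whether the ensemble is subdiffusive, diffusive or superdiffusive. Without the sector condition, no formula is almost surely consistent, even for walks that obey the invariance principle.

We prove no rate of convergence, and already for Brownian motion the variance decays only logarithmically. Our hypotheses require a normalisable stationary state, so they exclude Sinai diffusion and trap models with infinite mean waiting time. They also do not cover inertial dynamics in general, since detailed balance combined with velocity reversal need not imply (2.1).
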